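# A Smoothed Analysis of the Random-Facet Simplex Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Take any linear program with $d$ variables and $n$ constraints, each of norm at most 1. Add independent Gaussian noise of standard deviation $\sigma\le 1$ to all constraint coefficients and right-hand sides. Run Kalai's Random-Facet algorithm from a vertex that is specified, by its basis or by an auxiliary objective, before the noise is drawn. Counting the runs in which this vertex and an optimum exist, the expected number of pivot steps is at most

$$\exp\left(2^{C(\log d)^{2/3}}\left(\log^2 n+\log (1/\sigma)\right)\right)$$

for an absolute constant $C$. If $n$ and $1/\sigma$ are polynomial in $d$, this is $\exp(d^{o(1)})$, whereas the worst case of the algorithm is $\exp(d^{\Omega(1)})$.

## 1 Introduction

Klee and Minty [11] showed that the simplex algorithm can take exponentially many steps. Two lines of work have since given better guarantees.

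The first randomizes the pivot rule. Kalai [10] and, in dual form, Matoušek, Sharir and Welzl [12] analyzed the rule now called Random-Facet. It picks a random facet through the current vertex, optimizes over that facet recursively, pivots out of it, and continues. On every linear program it takes $\exp(O(\sqrt{(n-d)\log d}))$ expected steps. Friedmann, Hansen and Zwick [9] gave programs on which it takes $2^{\tilde\Omega(n^{1/3})}$ steps.

The second randomizes the input. Borgwardt [4] proved polynomial bounds for random programs, and Spielman and Teng [13] proved them for small perturbations of arbitrary programs. See [15, 6, 2] for improvements. These results concern the shadow-vertex rule. Kalai [10, Section 6] observed that the polynomial average-case bounds were confined to that family of rules, and the same observation is made about smoothed analysis in [1].

We bring the two lines together. Consider the program

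$$\text{maximize } c\cdot x\quad\text{subject to}\quad a_i\cdot x\le b_i\quad (i=1,\dots,n),$$

where $n>d\ge2$ and $c\neq0$ is fixed. The vectors $(a_i,b_i)\in\mathbb R^{d+1}$ are independent Gaussians with covariance $\sigma^2I$, where $0<\sigma\le1$. Their centers are arbitrary vectors of norm at most 1.

The starting vertex is specified in advance. It is either the intersection of $d$ given constraints, or the feasible vertex maximizing a given linear function $c_0\ne0$. Let $M$ be the number of pivot steps of Random-Facet. Put $M=0$ if the specified start is not a feasible vertex, or if the program has no optimum.

**Theorem 1** *There is an absolute constant $C$ such that, in this model,*

$$\mathbb E M\le \exp\left(2^{C(\log d)^{2/3}}\left(\log^2 n+\log (1/\sigma)\right)\right). \tag{1}$$

The expectation is over the noise and the choices of the algorithm. The bound is not polynomial, but it removes every fixed power of $d$ from the exponent. We know of no earlier smoothed bound of the form $\exp(d^{o(1)})$ for a classical pivot rule outside the shadow-vertex family.

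The difficulty is that the algorithm chooses its faces after seeing the noise. A face fixed in advance is very unlikely to be close to degenerate. But there can be exponentially many faces, and the algorithm might be steered to an exceptional one.

We control this by rounding the input. Suppose that the rounded input and the random choices determine a short list containing all the visited faces. By a union bound, each visited face then has few near-degeneracies. It follows that a finer rounding predicts almost all the constraints that are tight at its top vertex. The algorithm picks a *random* tight constraint, so it seldom picks a mispredicted one. Hence the finer rounding determines a much shorter list, and the argument can be repeated.

Section 2 fixes notation. Sections 3–5 contain the estimates, and Section 6 carries out the iteration. Section 7 discusses related ideas.

## 2 The tree of faces

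Logarithms are to base 2, and constants in $O(\cdot)$ are absolute. We write $S+f$ for $S\cup\{f\}$, $S-f$ for $S\setminus\{f\}$, and $\triangle$ for symmetric difference.

Assume $\|c\|=1$, and let $G$ be the matrix with rows $g_i=n^{-2}(b_i,-a_i)$. We also call the index $i$ a row. A point $x$ is *represented* by any positive multiple $X=(X_0,\dots,X_d)$ of $(1,x)$. It satisfies constraint $i$ exactly when $g_i\cdot X\ge0$.

Let $\Omega$ be the set of matrices with all entries in $[-1/n,1/n)$. We have $\Pr[G\notin\Omega]\le 2n^2e^{-(n-1)^2/2}$ and $M\le2^n$, so matrices outside $\Omega$ contribute $O(1)$ to $\mathbb EM$. From now on $G\in\Omega$, and hence $\|g_i\|\le1$.

Call $G$ *generic* if any $d+1$ of its rows are independent and any $d$ of the vectors $a_1,\dots,a_n,c$ are independent. If $c_0$ is used, we require the same with $c_0$ in place of $c$. This holds almost surely. The feasible polyhedron is then simple, and the *basis* of a vertex is its set of $d$ tight rows.

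For a set $S$ of rows, let $P_S$ be the face on which they are tight, and put $l(S)=d-|S|$. If the objective attains a maximum on $P_S$, it does so at a unique *top* vertex. We denote its value by $\tau(S)$ and its basis by $T(S)$.

**The algorithm.** We use the standard form [9] of Kalai's algorithm $\mathcal S_0$. For every $S$ and every $k\ge1$, let $\pi_{S,k}$ be an independent uniformly random ordering of the rows. The *call* $S$ starts at a vertex of $P_S$, and returns at once if $l(S)=0$. Otherwise it does the following for $k=1,2,\dots$

1. Let $B$ be the current basis, and let $f_k$ be the first row of $B\setminus S$ in $\pi_{S,k}$.
2. Make the call $S+f_k$, which ends at the top of $P_{S+f_k}$.
3. If this is the top of $P_S$, return. Otherwise pivot along the edge that leaves the facet $f_k$.

The run is the call $\emptyset$. Whenever we speak of a run, we assume that its starting vertex and the optimum exist.

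Let $s(S)$ be the objective value at the start of the call $S$. Any two calls of the same size are separated by a pivot, so their intervals $[s(S),\tau(S)]$ are disjoint. In particular, no set is called twice, and each ordering is independent of the past when it is read.

The *path* of a call is the sequence of rows fixed on the way to it. For a real number $z$, the *$z$-branch* starts at the root and goes from each call to its first child with $\tau\ge z$, if there is one. A call $S$ lies on the $z$-branch for every $z\in[s(S),\tau(S)]$.

**Rounding.** For a large absolute integer $C_0$, put

$$R=\lceil(\log d)^{1/3}\rceil,\qquad q=\lceil d^{1/R}\rceil,\qquad \kappa=C_0\left(qR\lceil\log n\rceil+\lceil\log_n(1/\sigma)\rceil\right),$$

$$\eta=n^{-\kappa},\qquad \delta_t=\eta^{10^t}\quad(t=0,1,\dots).$$

The choice of $C_0$ makes each factor $n^{O(q)}$ below smaller than $1/\eta$.

For a positive integer power $\rho$ of $\eta$, the grid of mesh $\rho$ divides $\Omega$ into *$\rho$-cells*. These partitions are nested. Corresponding rows of two matrices in one $\rho$-cell differ by at most $n\rho$ in norm.

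On $[-1/n,1/n)$ the log-density of an entry has slope at most $n^4/\sigma^2\le1/(2\eta)$. So, conditioned on a $\rho$-cell, the entries are independent and have densities at most $2/\rho$. Under this conditioning, every subspace $L$ of codimension at least $h$ satisfies

$$\Pr[\operatorname{dist}(g_i,L)\le r]\le (n^{O(1)}r/\rho)^h. \tag{2}$$

Indeed, by the Cauchy–Binet formula, $h$ orthonormal vectors of $L^\perp$ have an $h\times h$ minor of absolute value at least $n^{-h/2}$. Integrate over those $h$ coordinates of $g_i$ with the others fixed.

## 3 Guessing the top from rounded data

Let $E$ be the plane spanned by $(1,0)$ and $(0,c)$. A set $U$ of rows is

- *$\delta$-concurrent* if some unit vector $X$ has $|g_i\cdot X|\le\delta$ for all $i\in U$;
- *$\delta$-dependent* if some unit vector $y\in\mathbb R^U$ has $\operatorname{dist}(\sum_i y_ig_i,E)\le\delta$.

Supersets of dependent sets are dependent, and the empty set is not dependent. If $U$ is not $\gamma$-dependent, then its rows form a matrix of full row rank whose singular values are at least $\gamma$.

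Let $T$ be a basis and $1\le h\le d$. A *witness of order $h$* for $T$ is a set $U$ with $|U\triangle T|\le3h$ which is either $\delta$-concurrent of size $d+h$, or $\delta$-dependent of size $d-h$. The *defect* $D_\delta(T)$ is the largest order of a witness, or 0 if there is none. It is nondecreasing in $\delta$.

We also need to guess pivots. Let $X$ represent the vertex with basis $T$, and let $f\in T$. Let $Y$ satisfy $Y_0=0$, $g_f\cdot Y=1$, and $g_i\cdot Y=0$ for $i\in T-f$. The *successor* of $(T,f)$ is $T-f+u$, where $u\notin T$ minimizes $r_u=(g_u\cdot Y)/(g_u\cdot X)$. When the algorithm pivots out of the facet $f$, this is its new basis.

**Lemma 2** *Let $\delta=\delta_t$, and let $G,G'$ be generic matrices in one $\delta^3$-cell. Suppose that the face defined by a set $F$ has top basis $T$ for $G$ and $T'$ for $G'$. Let $D$ and $D'$ be their respective $\delta$-defects. Then $|T\setminus T'|\le D+D'$. If $D=D'=0$, then for each $f\in F$ the two successors also agree.*

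**Proof:** Let $z,z'$ be the two top values. Since $|T\setminus T'|=|T'\setminus T|$, we may assume $z\le z'$. By duality,

$$\sum_{i\in T}\lambda_ig_i=(z,-c),\qquad \lambda_i>0\ \text{ for } i\notin F. \tag{3}$$

Put $y=\lambda/\|\lambda\|$, and let the unit vector $X'$ represent the top vertex for $G'$. Then $\sum_i y_i\,g_i\cdot X'\le0$, so

$$\sum_{i\in T}y_i\,g'_i\cdot X'\le n^2\delta^3.$$

The terms with $i\in T'$ vanish, and the others are nonnegative. Hence each $i\in T\setminus T'$ has $g_i'\cdot X'\le\delta$ or $y_i\le\delta/(2n)$.

Adding the rows of the first kind to $T'$ gives a $\delta$-concurrent set for $G'$. So there are at most $D'$ of them. Deleting the coordinates of the second kind from $y$ leaves a vector of norm at least $1/2$ whose combination of rows is within $\delta/2$ of $E$. The remaining rows are therefore $\delta$-dependent, so at most $D$ were deleted. This proves the first claim.

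Now let $D=D'=0$, so that $T=T'$. Write $[u,w]$ for the determinant of the rows of $T-f$ followed by $g_u,g_w$. The null space of $T-f$ is spanned by $X$ and $Y$, so

$$[u,w]=\alpha\big((g_u\cdot X)(g_w\cdot Y)-(g_u\cdot Y)(g_w\cdot X)\big)$$

for some $\alpha\ne0$ not depending on $u,w$. For $u,w\notin T$, the product $[f,u][u,w]$ therefore has the sign of $r_u-r_w$.

If the entering rows $u$ for $G$ and $u'$ for $G'$ differ, then $[f,u]$ or $[u,u']$ vanishes somewhere on the segment from $G$ to $G'$. Thus $T+u$ or $T-f+u+u'$ is $n\delta^3$-concurrent for $G$. This is a witness of order 1, a contradiction. ∎

For each $\delta^3$-cell and each $F$, consider the generic matrices in the cell for which $P_F$ has a top. Fix one for which the defect of that top is smallest. Its top basis and its successors are our *guesses* for $F$. They depend only on the cell. By Lemma 2, for every generic $G$ in the cell for which $T(F)$ exists,

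$$\text{each guess differs from the true set in at most } 6D_\delta(T(F)) \text{ rows.} \tag{4}$$

Here differences are symmetric differences. For defect $D\ge1$ the top bases differ in at most $4D$ rows, and the entering rows add at most 2.

## 4 A fixed face is almost nondegenerate

A witness of order $h$ is unlikely even when only some of its rows are random.

**Lemma 3** *Condition on a $\rho$-cell. Let $U$ be the disjoint union of $V$ and $Q$, with $|U|=d\pm h$ and $h\ge1$. Fix the rows of $V$, and suppose that $V$ is not $\gamma$-dependent, where $0<\gamma\le1$. The probability that $U$ is $\delta$-concurrent (for the sign $+$), or $\delta$-dependent (for the sign $-$), is at most $(n^{O(1)}\delta/(\gamma\rho))^h$.*

**Proof:** We may assume $\delta\le\gamma/(4n)$.

Suppose that $y$ shows $U$ to be dependent. Then $\gamma\|y_V\|\le\delta+\|y_Q\|_1$, so $\|y_Q\|_1\ge\gamma/4$. Hence some row of $Q$ is within $4n\delta/\gamma$ of the span of $E$ and the other $d-h-1$ rows. This span has codimension at least $h$. Apply (2) and sum over the choice of the row.

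Suppose that $X$ shows $U$ to be concurrent. Project $X$ onto the null space $N$ of $V$ and normalize. We obtain a unit vector $\hat X\in N$ with $|g_i\cdot\hat X|\le4n\delta/\gamma$ for $i\in Q$. The space $N'=N\cap\hat X^\perp$ has dimension $|Q|-h$.

Project the rows of $Q$ onto $N'$, and choose among the projections a basis of their span of maximum volume. By Cramer's rule, every other projection is a combination of these with coefficients in $[-1,1]$. At least $h$ rows were not chosen. So there are $h$ rows of $Q$, each within $n^{O(1)}\delta/\gamma$ of the span of the remaining $d$ rows of $U$. There are at most $n^h$ choices for these $h$ rows. Given the remaining rows, (2) applies to each of them independently. ∎

For the rest of this section and the next, fix integers $t\ge0$ and $H\ge1$, and put

$$\gamma=\delta_{t+1},\qquad \delta=\delta_{t+R+1},\qquad \varepsilon=\delta^3. \tag{5}$$

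Let $S$ be a set with $l=l(S)\ge100H$. A call may have many children, so we need to bound the *sum* of their defects. Call a sequence of rows $f_1,\dots,f_r\notin S$ *spread* if the bases $T_k=T(S+f_k)$ exist, and each $T_k\setminus S$ contains at least $l/4$ rows that lie in no later $T_j$. A sequence of length one is spread whenever its basis exists, and subsequences of spread sequences are spread.

The set $S$ is *good* if

(a) no set of size at most $d-l/10$ containing $S$ is $\gamma$-dependent;

(b) $D_\delta(T(S))<RH$, whenever $T(S)$ exists;

(c) every spread sequence has $\sum_kD_\delta(T_k)<RH$.

**Lemma 4** *Conditioned on a $\delta_t$-cell, a fixed set $S$ with $l(S)\ge100H$ is good with probability at least $1-\eta^H$.*

**Proof:** For (a) it suffices to consider the at most $n^l$ supersets of $S$ of size $d-h$, where $h=\lceil l/10\rceil$. By Lemma 3 with $V=\emptyset$, each is $\gamma$-dependent with probability at most $(n^{O(1)}\delta_{t+1}/\delta_t)^h\le\eta^{8h}$. So (a) fails with probability at most $\eta^{7H}$.

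Suppose that (a) holds and (b) or (c) fails. Regard a failure of (b) as a sequence with the single basis $T(S)$. Discard the members of defect zero. Defects are at most $d\le q^R$, so each remaining member has an index $i\in\{t+1,\dots,t+R\}$ with

$$D_{\delta_i}(T_k)\le q\,h_k,\qquad\text{where } h_k=D_{\delta_{i+1}}(T_k)\ge D_\delta(T_k). \tag{6}$$

For some $i$, the members with that index have $\sum h_k\ge H$. Among them, pass to a subsequence $T_1,\dots,T_r$ with $h=\sum h_k\ge H$ and with either $r=1$ or $h<2H$. Choose a witness $U_k$ of order $h_k$ for each member, at scale $\delta_{i+1}$.

Fix $i$ and $h$, and condition further on the $\delta_i^3$-cell. By (4) and (6), each $T_k$ differs from its guess in at most $6qh_k$ rows. So there are only $n^{O(qh)}\le\eta^{-h}$ possibilities for the faces, the orders $h_k$, the bases $T_k$ and the witnesses $U_k$.

We claim that for each possibility, the probability that (a) holds and all the $U_k$ are witnesses is at most

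$$\left(n^{O(1)}\delta_{i+1}/(\gamma\delta_i^3)\right)^h\le\eta^{5h}. \tag{7}$$

For $r=1$ this is Lemma 3 with $V=\emptyset$. Otherwise, let $Q_k$ consist of the rows of $T_k\setminus S$ that lie in no later $T_j$ and in none of the sets $U_j\triangle T_j$. The latter sets have at most $6H$ rows in total. Thus

$$Q_k\subseteq U_k,\qquad |Q_k|\ge l/4-6H,\qquad Q_k\cap U_j=\emptyset\ \text{ for } j>k.$$

Put $V_k=U_k\setminus Q_k$. Then $|V_k\cup S|\le d+12H-l/4\le d-l/10$, so (a) implies that $V_k$ is not $\gamma$-dependent.

Expose the rows outside $\bigcup Q_k$, and then $Q_r,\dots,Q_1$ in this order. The rows of $V_k$ are exposed before those of $Q_k$, so Lemma 3 applies at each stage. This proves (7).

Summing over the possibilities, over $i$ and over $h\ge H$ gives at most $2R\eta^{4H}$. The lemma follows. ∎

## 5 Wide calls and narrow calls

Let $L_S$ be the null space of the rows of $S$. Define the unit vector $w_z=(-z,c)/\sqrt{1+z^2}\in E$ and the cone

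$$K(S,z)=\{X\in L_S:\ g_i\cdot X\ge0\text{ for all } i,\ \ w_z\cdot X\ge0\}.$$

Let $z^*$ be the optimal value. Applying (3) to the whole polyhedron gives

$$(z^*-z)X_0=\sum_{i\in T(\emptyset)}\lambda_i\,g_i\cdot X+\sqrt{1+z^2}\;w_z\cdot X. \tag{8}$$

So if $z<z^*$, every nonzero $X\in K(S,z)$ has $X_0>0$. It therefore represents a point of $P_S$ of value at least $z$.

A call $S$ is *wide* if some $X\in L_S$ with $\|X\|\le1$ satisfies

$$g_i\cdot X\ge\varepsilon\ \text{ for all } i\notin S,\qquad w_{s(S)}\cdot X\ge\varepsilon. \tag{9}$$

Otherwise it is *narrow*. By (8), a vector satisfying (9) represents a point of $P_S$, of some value $z'$. Moreover $w_{s(S)}\cdot X\le\sin(\arctan z'-\arctan s(S))$. Hence a wide call has

$$\arctan\tau(S)-\arctan s(S)\ge\varepsilon. \tag{10}$$

Calls of the same size have disjoint intervals, so there are at most $4n/\varepsilon$ wide calls. Narrow calls, on the other hand, stay close to one basis.

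**Lemma 5** *Let $S$ be a narrow call, $T=T(S)$ and $D=D_\delta(T)$. Every vertex of $P_S$ of value at least $s(S)$ has a basis $B$ with $|B\triangle T|\le8D$.*

**Proof:** We may assume $4D<d$. By the minimax theorem, some convex combination

$$\sum_{i\notin S}\mu_ig_i+\mu_*w_{s(S)}$$

is within $\varepsilon$ of the span of the rows of $S$. Put $W=S\cup\{i\notin S:\mu_i\ge\sqrt\varepsilon\}$. If the unit vector $X$ represents one of the vertices in question, then all terms of the combination are nonnegative on $X$. Hence

$$0\le g_i\cdot X\le\sqrt\varepsilon\le\delta\qquad\text{for all } i\in W. \tag{11}$$

Dropping the small coefficients gives $y\in\mathbb R^W$, equal to $\mu$ on $W\setminus S$, with

$$\Big\|\sum_{i\in W}y_ig_i+\mu_*w_{s(S)}\Big\|\le2n\sqrt\varepsilon.$$

In particular $\mu_*\le\|y\|_1+2n\sqrt\varepsilon$. Since the coefficients $\mu$ sum to 1, we get $\|y\|_1\ge1/4$. As $8n^2\sqrt\varepsilon\le\delta$, the set $W$ is $\delta$-dependent.

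By (11) at the top vertex, $T\cup W$ is $\delta$-concurrent, so $|W\setminus T|\le D$. Also $|W|\ge d-D$, since otherwise $W$ would be a witness of order greater than $D$. Thus $|T\setminus W|\le2D$.

By (11) at the vertex with basis $B$, the set $(T\cap W)\cup(B\setminus T)$ is $\delta$-concurrent. If $|B\setminus T|>4D$, it is a witness of order $|B\setminus T|-|T\setminus W|>2D$. This is impossible. ∎

To follow a $z$-branch through wide calls using rounded data, we must decide which children reach the level $z$. We use levels from the grid

$$Z=\{\tan(k\varepsilon/2):\ k\in\mathbb Z,\ |k\varepsilon|<\pi\},\qquad |Z|\le7/\varepsilon.$$

A set $F$ *passes the test at $z$* if, for some matrix in the $\delta^{10}$-cell of $G$, the face $P_F$ has a point of value at least $z$. Every $F$ with $\tau(F)\ge z$ passes. The next two lemmas show that there are few false passes.

Put $\xi=\varepsilon\sqrt\delta$. A row $f$ *grazes* $(S,z)$ if $w_z$ is positive somewhere on $K(S,z)$ and

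$$0<\min\{g_f\cdot X:\ X\in K(S,z),\ \|X\|=1\}\le\xi.$$

**Lemma 6** *Let $S^*$ be a wide call, and let $z$ satisfy $0\le\arctan z-\arctan s(S^*)\le\varepsilon/2$. Let $S$ be a wide ancestor of $S^*$ that is not $\gamma$-dependent. If a child $S+f$ has $\tau(S+f)<z$ but passes the test at $z$, then $f$ grazes $(S,z)$.*

**Proof:** By (10), $z<z^*$. Since $\tau(S+f)<z$, (8) shows that $g_f$ is positive on the nonzero vectors of $K(S,z)$.

Let $X^*$ and $X^S$ satisfy (9) for the two calls. Then $w_z\cdot X^*\ge\varepsilon/2$. The vector $Y=X^*+(\varepsilon/4)X^S$ lies in $L_S$ and has norm at most 2. It satisfies every inequality of $K(S,z)$ outside $S$ with slack at least $\varepsilon^2/4$.

Represent the point supplied by the test by a unit vector. Its projection $X'$ onto $L_S$ is within $\beta=n^2\delta^{10}/\gamma$ of it. So $X'$ violates each inequality of $K(S,z)$ by at most $2\beta$, and $|g_f\cdot X'|\le2\beta$.

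Consequently $X=X'+8\beta\varepsilon^{-2}Y$ lies in $K(S,z)$. It has norm at least $1/2$, and $g_f\cdot X\le18\beta/\varepsilon^2$. Finally, $36\beta/\varepsilon^2=36n^2\delta^4/\gamma\le\xi$, because $\sqrt\delta\le\gamma^5$. ∎

**Lemma 7** *Condition on a $\delta_t$-cell, and fix a chain of sets $S_0\subset\dots\subset S_p$ with $p\le d$. With probability at least $1-\eta^H$, for every $z\in Z$ fewer than $H$ rows graze some $(S_j,z)$.*

**Proof:** Fix $z$, distinct rows $f_1,\dots,f_H$, and indices $j_1\le\dots\le j_H$. Suppose that each $f_k$ grazes $(S_{j_k},z)$. The cones $K_k=K(S_{j_k},z)$ decrease. So $f_1,\dots,f_k$ are all positive on $K_k\setminus\{0\}$, and in particular they lie outside $S_{j_k}$.

Let $K'_k$ be the cone defined by omitting these $k$ inequalities. We claim that $K'_k=K_k$. Otherwise, join a point of $K_k$ with $w_z\cdot X>0$ to a point of $K_k'\setminus K_k$. The segment leaves $K_k$ at a nonzero vector on which an omitted row vanishes, a contradiction.

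The cone $K'_k$ does not depend on the rows $f_1,\dots,f_k$. The vector $g_{f_k}$ lies in the convex set of vectors that are nonnegative on $K'_k$. Since it grazes, a move of length $2n\xi$ along some coordinate axis takes it out of this set. A convex set meets each line in an interval. So, given $K'_k$, this has probability at most $n^{O(1)}\xi/\delta_t\le\varepsilon\eta^3$.

Expose the other rows first and then $f_H,\dots,f_1$. A union bound over all the choices gives $(7/\varepsilon)\,n^{2H}(\varepsilon\eta^3)^H\le\eta^H$. ∎

## 6 How to shorten the list

A *list at scale $t$* is a set of sequences of at most $d$ distinct rows. It must be determined by the $\delta_t$-cell of $G$ and the orderings $\pi_{S,k}$. It *covers* the run if it contains the path of every call.

**Lemma 8** *Let $H$ be an integer with $n^H\ge1/\delta_{t+R+2}$, and let $\mathcal L$ be a list at scale $t$ of size at most $\eta^{-H/2}$. There is a list $\mathcal L'$ at scale $t+R+2$, of size $n^{O(RH\log n)}$, with the following property. Outside an event of probability at most $n^{-300RH}$, if $\mathcal L$ covers the run, then $\mathcal L'$ covers the run and $M\le n^{110RH}$.*

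The implied constant does not depend on $C_0$.

**Proof:** We use the scales (5) and the guesses for the $\delta^3$-cell. Note that $1/\varepsilon\le n^H$ and $\delta^{10}=\delta_{t+R+2}$. Call a set $S$ *high* if $l(S)\ge100H$, and put $m=400RH\lceil\log n\rceil$.

*Step 1: the visited faces are good.* Condition on the $\delta_t$-cell and on the orderings. This fixes $\mathcal L$. Apply Lemma 4 to each of its members that is high, and Lemma 7 to the chain of prefixes of each member.

We also need a guess for the initial basis. If it is prescribed, we know it exactly. If it is defined by $c_0$ and $d\ge100H$, apply Lemma 4(b) and (4) with $c_0$ in place of $c$ and $S=\emptyset$. If $d<100H$, no guess will be needed.

Outside an event of probability $3\eta^{H/2}\le n^{-400RH}$, the following therefore hold whenever $\mathcal L$ covers the run:

- Every high call is good.
- For every path and every $z\in Z$, fewer than $H$ rows graze along the path.
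- The guess for the initial basis, if needed, errs in at most $6RH$ rows.

*Step 2: few choices on a branch are mispredicted.* Attach a guess to every visited vertex. The initial vertex already has one. A vertex reached by pivoting out of $f$ after the call $S+f$ gets the corresponding guessed successor.

Suppose that a call $S$, with $l=l(S)$, makes its $k$-th choice at a vertex with basis $B$ and guess $B'$. The choice is *mispredicted* if it is not the first row of $B'\setminus S$ in $\pi_{S,k}$. This requires the first row of $(B\cup B')\setminus S$ to lie in $B\triangle B'$. Given the past, it thus has probability at most $|B\triangle B'|/l$.

Fix $z\in Z$ and a matrix $G$ for which the initial guess is as in Step 1. Follow the $z$-branch as long as its calls are high and good. Say that such a call *fails* if one of its choices, up to and including the one that continues the branch, is mispredicted. We claim that, given the past at the start of the call,

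$$\Pr[S\text{ fails}]\le30RH/l. \tag{12}$$

The starting vertex of $S$ is the initial vertex or was reached by a pivot of a good ancestor. By Step 1, or by (c) and (4), its guess errs in at most $6RH$ rows. So the first choice contributes at most $6RH/l$.

For the later choices, let the call run to its end. Put $T_k=T(S+f_k)$ and $D_k=D_\delta(T_k)$. By (4), the choice $f_{k+1}$, if it is made, is mispredicted with conditional probability at most $6D_k/l$.

Call $k$ *lucky* if at least $l/2$ of the $l$ candidates $i$ for this choice have $\tau(S+i)\le\tau(S+f_{k+1})$. This has conditional probability at least $1/2$. All but at most one of these candidates lie in $T_k$. None of them lies in $T_j$ for $j\ge k+2$, because $\tau(S+f_j)>\tau(S+f_{k+1})$.

So the lucky indices of each parity form a spread sequence. By (c), the sum of $D_k$ over lucky $k$ is less than $2RH$. The expected sum of $D_k$ over all $k$ for which $f_{k+1}$ is chosen is therefore at most $4RH$. The later choices contribute at most $24RH/l$, which proves (12).

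If $N$ is the number of failing calls on the branch, then

$$\mathbb E\,2^N\le\prod_{l=2}^d(1+30RH/l)\le n^{30RH}.$$

By Markov's inequality and a union bound, outside an event of probability $n^{-360RH}$ we have $N<m$ for every $z\in Z$.

*Step 3: inside a narrow call.* A narrow call is *outermost* if all its proper ancestors are wide. Each call has at most $n$ children, so there are at most $1+4n^2/\varepsilon$ outermost narrow calls.

Fix $G$, and condition on the past when the run enters such a call $S^\dagger$ that is high and good. Put $T=T(S^\dagger)$. By Lemma 5 and (b), every basis it can visit differs from $T$ in at most $8RH$ rows. There are at most $n^{16RH}$ such bases. Each call below $S^\dagger$ lies on the $z$-branch for the value $z$ of one of them.

Consider a high call $S$ at or below $S^\dagger$, with starting basis $B$. Say that it *deviates* unless its only child is obtained by adding the first row of $T\setminus S$ in $\pi_{S,1}$. It does not deviate if the first row of $(T\cup B\cup T(S))\setminus S$ belongs to all three sets. So it deviates with conditional probability at most $16RH/l(S)$.

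As in Step 2, a given branch has $m$ or more deviating calls with probability at most $n^{16RH}2^{-m}$. Sum over the branches and over the outermost narrow calls. Outside an event of probability $n^{-360RH}$, all these branches have fewer than $m$ deviating calls.

The three exceptional events have total probability at most $n^{-300RH}$. Assume from now on that none occurs and that $\mathcal L$ covers the run.

*Step 4: describing a path.* Let $\emptyset=S_0\subset\dots\subset S_k$ be the calls along a path. Let $p$ be the first index for which $S_p$ is narrow or not high, and put $p=k$ if there is none. We describe the path to a decoder who knows the $\delta^{10}$-cell and the orderings. The description begins with $k$ and $p$.

If $p\ge1$, give a level $z\in Z$ with $0\le\arctan z-\arctan s(S_{p-1})\le\varepsilon/2$. By (10) such a level exists, and $S_{p-1}$ lies on the $z$-branch. For $j<p-1$, the decoder tries to find $S_{j+1}$ from $S_j$ and the guess $B'$ for its starting vertex:

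> For $i=1,\dots,n$, take the first row $f$ of $B'\setminus S_j$ in $\pi_{S_j,i}$. If $S_j+f$ passes the test at $z$, descend to it and keep $B'$. Otherwise replace $B'$ by the guessed successor for $S_j+f$ and $f$, and continue.

This finds $S_{j+1}$ and the guess for its starting vertex, unless $S_j$ fails or an earlier child passes the test falsely. The first happens for fewer than $m$ indices $j$. In the second case the row of that child grazes, by Lemma 6 and (a). That row is never tight again within the call $S_j$, so false passes along the path involve distinct rows. By Step 1 there are fewer than $H$ of them.

For each exceptional $j$, the description gives $j$, the correct row, and the row of the preceding child, if any. These determine $S_{j+1}$ and the guess for its starting vertex. The row leading from $S_{p-1}$ to $S_p$ is also given.

If $S_p$ is narrow and high, give $T=T(S_p)$ by listing the at most $6RH$ rows in which it differs from its guess. From each subsequent high call $S_j$, the decoder adds the first row of $T\setminus S_j$ in $\pi_{S_j,1}$. By Step 3, fewer than $m$ corrections are needed.

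Finally, list the rows fixed by calls that are not high. There are at most $100H$ of them.

A description consists of an element of $Z$ and $O(m)$ integers between $0$ and $n$. Let $\mathcal L'$ consist of the sequences decoded from all such descriptions, ignoring those on which the decoder gets stuck. It is a list at scale $t+R+2$, has size $n^{O(RH\log n)}$, and covers the run.

*Step 5: counting pivots.* Each wide call makes at most $n$ pivots of its own. All other pivots occur within outermost narrow calls. Such a call visits at most $n^{16RH}$ vertices if it is high, and at most $n^{100H}$ otherwise. Hence

$$M\le 4n^2/\varepsilon+(1+4n^2/\varepsilon)\,n^{100RH}\le n^{110RH}.\qquad∎$$

**Proof of Theorem 1:** Put $H_*=\kappa\cdot10^{(R+1)(R+2)}$, and let $H\ge H_*$ be an integer. For $i=0,\dots,R$, put

$$t_i=i(R+2),\qquad H_i=Hq^{R-i}.$$

Then $n^{H_i}\ge1/\delta_{t_i+R+2}$ for every $i$.

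Let $\mathcal L_0$ consist of all sequences of at most $d$ distinct rows. It covers every run. Since $H_0\ge d$, its size is at most $n^{d+1}\le\eta^{-H_0/2}$.

Apply Lemma 8 successively with the parameters $(t_i,H_i)$. For $i<R$, the new list has size

$$n^{O(RH_i\log n)}=n^{O(qRH_{i+1}\log n)}\le\eta^{-H_{i+1}/2},$$

provided $C_0$ is large enough. So it meets the hypothesis of the next application. The last application, with $H_R=H$, gives

$$\Pr[G\in\Omega,\ M>n^{110RH}]\le(R+1)\,n^{-300RH}\le n^{-250RH}.$$

This holds for every $H\ge H_*$. Therefore

$$\mathbb EM\le O(1)+n^{110RH_*}+\sum_{H\ge H_*}n^{110R(H+1)-250RH}=n^{110RH_*}+O(1).$$

Finally, $\kappa\log n=O(qR\log^2n+\log(1/\sigma))$, while $R^2$ and $\log q$ are both $O((\log d)^{2/3})$. This gives (1). ∎

## 7 Other paths to a smoothed bound

The shadow-vertex analyses [4, 13, 15, 6, 2] count the vertices of a planar projection of the polyhedron. They use a description of the whole path that does not refer to the history of the run. We have no such description for Random-Facet, and the lists of Section 6 take its place.

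Several ingredients have precedents.

- Ranking the facets through a vertex by their top values, as in Step 2, is the basis of the worst-case analyses [10, 12]. Here it supplies the private rows that make the witnesses in Lemma 4 behave independently.
- That slacks and multipliers at a perturbed optimum are unlikely to be small is the theme of [14]. Related estimates are central in [2].
- Beier and Vöcking [3] recover the optimum of a perturbed discrete problem from the leading bits of its data.
- Dwork et al. [7] use description length to control a choice made after seeing the data.
- Union bounds over witnesses consisting of many independent small quantities are used for local search in [8].

The new step is that the random choice of a facet turns a bound on defects into a shorter description, which in turn gives a better bound on defects.

## 8 Open Problems

1. Can (1) be improved to a quasi-polynomial bound?
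2. Does a bound like (1) hold for Random-Edge?
3. Extend Theorem 1 to the runs that end by finding an unbounded ray, and to the dual algorithm of [12] on the same perturbed input.
4. Can $\log^2n$ be replaced by $\log n$ in (1)? This matters when $n$ is very large compared with $d$.

## 9 Concluding Remarks

1. *Very little noise is needed.* Let $n$ be polynomial in $d$, and fix $0<a<a'$. For large $d$, noise of size $\sigma=\exp(-d^a)$ already gives $\mathbb EM\le\exp(d^{a'})$.

2. *The noise is dense.* As in [13], zero coefficients are perturbed too, and this is used in (2). Theorem 1 says nothing about perturbations that preserve sparsity. For policy iteration, Christ and Yannakakis [5] proved smoothed lower bounds under perturbations of that kind.

3. *Where the exponent comes from.* Lemma 2 bounds the product of a slack and a multiplier, so each step passes from a scale to a fixed power of it. Lemma 4 uses about $R$ such steps, and Lemma 8 is applied about $R$ times. The resulting factor $2^{O(R^2)}$ is balanced against $q\approx d^{1/R}$. We have no reason to think that the exponent $2/3$ is best possible.
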